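# A Short Proof of the Optimal Contraction Theorem by Merging Stages

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Optimal Contraction Theorem of Chen, Xin, Peng, Dou, and Zhang describes the cheapest way for a multistage random search to locate a region of relative measure $\eta$ with confidence $P$. This paper gives a short proof within their model, in which sample sizes are real numbers. Comparing two stages with the single stage obtained by merging them shows that all optimal contracting ratios lie in an interval where the marginal cost is strictly increasing. The ratios are therefore equal, and so are the stage costs. The argument computes only first derivatives and holds for every $P\in(0,1)$, whereas the original analysis takes the limit $P\to1$. The formula placing the optimal number of stages next to $\log_2(1/\eta)$ is proved for all $P$ above a threshold depending on $\eta$, and this restriction is shown to be necessary.**

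***Index Terms*—Exploitation, exploration, logarithmic mean, optimal contraction theorem, optimization hardness.**

## I. Introduction

Every global optimizer must divide its effort between sampling widely and concentrating on regions that already look promising. This tradeoff between exploration and exploitation has a large literature, which is surveyed in [1]. Chen *et al.* [2] quantified it by modeling search as a sequence of contractions of the search space. Their *Optimal Contraction Theorem* (*OCT*) says that the cheapest sequence consists of identical stages and that harder problems need more stages.

Related work falls into two groups. The first concerns the choice of nested sets. Buzas and Warrington [3] minimized the expected number of samples in a nested random search and obtained equal success probabilities at all stages. Their cost is a sum of variables with a fixed product, and no confidence level has to be shared among the stages. The second group concerns redundancy allocation in series systems [4], [5]. There, a required reliability is shared among stages whose component reliabilities are given, and treating the numbers of copies as real variables in a Lagrange multiplier calculation is a classical device. The *OCT* requires the sets and the shares of confidence to be optimized together, and the resulting cost is not convex.

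The only earlier proof of the *OCT* that we know is the one in [2]. Its main part treats two contractions through a change of variables, a Hessian determinant, and a numerically solved transcendental equation. It then passes to the limit $P\to1$, where $P$ is the confidence level, and uses a bound on the number of critical points that is stated without proof. Finally, the two-contraction result is applied to neighboring stages.

The aim here is to replace that chain with one tangent-line inequality and the sign of one derivative. The new argument treats any number of stages at once and is exact for every $P\in(0,1)$. As in [2], sample sizes are real numbers, and the explicit formula for the number of stages concerns $P$ close to one. For that formula, we keep the idea in [2, Appendix B] of differentiating with respect to a real number of stages. No result of [2] is assumed.

Section II defines the model, Section III states the theorem, and Section IV examines the role of $P$. Section V concludes. The proof is given in Appendixes A and B.

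## II. Cost Characterization Based on the Logarithmic Mean

The search has to locate a target region called the *optimal field* (*OF*). Its relative measure $\eta$ is the *optimization feature factor* of [2], and a smaller $\eta$ means a harder problem. Unless stated otherwise, $\eta,P\in(0,1)$.

At stage $i$, the search draws $T_i$ independent uniform samples from the current region. It succeeds if a sample falls in the next region, whose measure is smaller by a factor $M_i$. This happens with probability

$$P_i=1-(1-1/M_i)^{T_i}.$$

*Definition 1—contraction pattern:* A pattern with $k\ge1$ stages consists of real contracting ratios $M_i>1$ and real stage costs $T_i>0$ such that

$$\prod_{i=1}^kM_i=1/\eta,\qquad \prod_{i=1}^kP_i=P.$$

Its cost is $\sum_iT_i$. It is *optimal* if no pattern, with any number of stages, costs less.

*Definition 2—uniform pattern:* A pattern is uniform if all $M_i$ are equal and all $T_i$ are equal. The uniform pattern with $k$ stages costs

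$$T(k)=k\,\frac{\ln(1-P^{1/k})}{\ln(1-\eta^{1/k})}.\tag{1}$$

For $x>1$, put $c(x)=-1/\ln(1-1/x)$, and let $N_i=1/P_i$. A pattern can then be described by the numbers $M_i,N_i>1$, with

$$T_i=\frac{c(M_i)}{c(N_i)},\qquad \prod_iM_i=\frac1\eta,\qquad \prod_iN_i=\frac1P.\tag{2}$$

The number $c(x)$ is the logarithmic mean [6] of $x-1$ and $x$, and it tends to $0$ as $x\to1$. Direct calculation gives

$$c'(x)=\frac{c(x)^2}{x(x-1)},\qquad c(x)=\int_0^1x^{1-s}(x-1)^s\,ds.\tag{3}$$

The integral is a known representation of this mean [7]. It yields the three properties that we need.

- **(C1)** The function $c$ is strictly increasing and concave, and $x-1<c(x)<x$. Indeed, for $0<s<1$ the integrand is a weighted geometric mean with these properties.
- **(C2)** The function $c(x)/x=\int_0^1(1-1/x)^s\,ds$ is strictly increasing.
- **(C3)** The positive function $x-c(x)$ is nonincreasing, since by (C1) it is convex and bounded on $(1,\infty)$.

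## III. Optimal Contraction Theorem

Write $L=\log_2(1/\eta)$. The symbols $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote the usual floor and ceiling (the floor is written $\lceil\cdot\rceil$ in [2]). The five statements below are numbered as in [2, Theorem 1].

*Theorem 1—optimal contraction theorem:* For all $\eta,P\in(0,1)$, an optimal pattern in the sense of Definition 1 exists. Let $T^*$ be the minimal cost, and let $k^*$ be the number of stages of any optimal pattern.

1) *Number of stages.* For fixed $P$, $k^*$ does not decrease when $\eta$ decreases, and $k^*\le\lceil L\rceil$. For each $\eta$, there is $P_0(\eta)<1$ such that, whenever $P>P_0(\eta)$,

$$k^*\in\operatorname*{arg\,min}\{T(k):k\in\{\lfloor L\rfloor,\lfloor L\rfloor+1\},\ k\ge1\}.\tag{4}$$

2) *Easy problems.* If $(3-\sqrt5)/2\le\eta<1$, then $k^*=1$ for every $P$.

3) *Cost and hardness.* We have $T^*=T(k^*)$. For fixed $P$, this cost strictly increases when $\eta$ decreases. So does the share $T^*/(T^*+C)$ of exploration, for any fixed cost $C>0$ of the final exploitation inside *OF*.

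4) *Cost of certainty.* We have

$$T^*\ge\log_2\frac1\eta\cdot\log_2\frac1{1-P}.\tag{5}$$

Thus $T^*\to\infty$ as $P\to1$, and no finite cost guarantees success. In the extreme case $\eta=0$, every optimizer that learns only from function evaluations hits *OF* with probability zero, provided that *OF* is hidden: the objective is zero outside *OF*, and the position of *OF* is random with a density.

5) *Uniformity.* For every $P$, every optimal pattern is uniform. That is, for $i=1,\dots,k^*$,

$$M_i=(1/\eta)^{1/k^*},\qquad T_i=\frac{\ln(1-P^{1/k^*})}{\ln(1-\eta^{1/k^*})}.$$

Appendix A reduces the problem to uniform patterns. Appendix B compares the uniform patterns and derives the five statements.

## IV. Numerical Example, Analysis, and Discussion

The statement of the *OCT* in [2] attaches no condition on $P$ to (4), although its derivation there assumes $P\to1$. Table I, computed from (1), shows that a condition is needed. It is not used in the proof.

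TABLE I
COSTS OF UNIFORM PATTERNS FOR $\eta=1/4$

| $P$ | $T(1)$ | $T(2)$ | $T(3)$ | $k^*$ |
|---|---|---|---|---|
| 0.90 | 8.00 | 8.57 | 10.16 | 1 |
| 0.99 | 16.01 | 15.28 | 17.20 | 2 |

*Remark:* Here $L=2$, so (4) allows only two or three stages. This is correct at $P=0.99$, but a single stage is cheaper at $P=0.9$. Moreover, the threshold $P_0$ cannot be independent of $\eta$. The remark at the end of Appendix B proves that, for any fixed $P$, (4) fails for all sufficiently small $\eta$. Statement 1) therefore gives the formula in the regime considered in [2], and it cannot be extended to all pairs $(\eta,P)$.

## V. Conclusion and Prospect

With real sample sizes, the uniformity of optimal contraction follows from the concavity of the logarithmic mean. Merging rules out stages that contract too little, and the first-order conditions admit only one kind of stage among those that remain. Uniformity holds at every confidence level, while the rule that each stage should roughly halve the search space is a high-confidence result.

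Integer sample sizes lie outside the model treated here. So do searches that alternate contraction with dilation, which are discussed informally in [2]. It would be of interest to know whether merging is equally useful in those settings.

## Appendix A
## Analysis of the Cost of an Arbitrary Pattern

*Lemma 1:* For each $K\ge1$, there is a cheapest pattern among those with at most $K$ stages, and every such pattern is uniform.

*Proof:* For existence, take exactly $K$ stages in (2) and allow $M_i,N_i\ge1$. Give a stage cost $0$ if $M_i=1$, and cost $+\infty$ if $M_i>1=N_i$. The total cost is lower semicontinuous on a compact set, so it attains its minimum, which is finite. At a minimum, $M_i=1$ forces $N_i=1$, since otherwise moving the factor $N_i$ to a stage with $M_j>1$ would lower the cost. Deleting the stages with $M_i=N_i=1$ gives a cheapest pattern.

Now take any cheapest pattern. We may assume that it has at least two stages.

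*Step 1—first-order conditions:* The constraints fix $\sum\ln M_i$ and $\sum\ln N_i$. Hence, neither $\partial T_i/\partial\ln M_i$ nor $\partial T_i/\partial\ln N_i$ depends on $i$. By (2) and (3), there are $\mu,\lambda>0$ such that, for all $i$,

$$\frac{M_ic'(M_i)}{c(N_i)}=\frac{T_i\,c(M_i)}{M_i-1}=\mu,\qquad \frac{c(M_i)}{N_i-1}=\lambda.\tag{A1}$$

*Step 2—merging:* Two stages $i\ne j$ can be replaced by the single stage $(M_iM_j,N_iN_j)$, and this cannot lower the cost. By (C2), $c(N_iN_j)\ge N_ic(N_j)$. Bounding the concave function $c$ by its tangent at $M_j$ and using (A1), we obtain

$$
\begin{aligned}
T_i+T_j\le\frac{c(M_iM_j)}{c(N_iN_j)}
&\le\frac{c(M_j)+M_jc'(M_j)(M_i-1)}{N_i\,c(N_j)}\\
&=\frac{T_j+\mu(M_i-1)}{N_i}=\frac{T_j+T_i\,c(M_i)}{N_i}.
\end{aligned}
$$

Since $T_j/N_i<T_j$, it follows that

$$c(M_i)>N_i\quad\text{for every }i.\tag{A2}$$

*Step 3—monotonicity:* For $x>1$, define

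$$N=N(x)=1+\frac{c(x)}\lambda,\qquad F(x)=\frac{c(x)^2}{(x-1)\,c(N)}.$$

By (A1), $N(M_i)=N_i$ and $F(M_i)=\mu$. By (A2), every $M_i$ lies in

$$I=\{x>1:c(x)>N(x)\}=\{x>1:(1-1/\lambda)\,c(x)>1\},$$

which is an interval because $c$ is increasing. Logarithmic differentiation, using (3) and $c(x)/\lambda=N-1$, gives

$$\frac{c(x)}{c'(x)}\cdot\frac{F'(x)}{F(x)}=2-\frac{x}{c(x)}-\frac{c(N)}N=\frac{N-c(N)}N-\frac{x-c(x)}{c(x)}.$$

On $I$ we have $N<c(x)<x$. By (C3), the first fraction on the right has a numerator at least as large as that of the second, and both numerators are positive. It also has the smaller denominator. Thus $F'>0$ on $I$.

The equation $F(x)=\mu$ therefore has only one solution in $I$, so all $M_i$ are equal. Hence, all $N_i=N(M_i)$ are equal, and so are all $T_i$. ∎

## Appendix B
## Analysis of the Uniform Cost Function $T(k)$

For real $z>0$, put

$$S(z)=z\,c(2^{L/z}),\qquad T(z)=\frac{S(z)}{c(P^{-1/z})},$$

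which agrees with (1) at the integers. For $x>1$ and $y=x/(x-1)$, we have $c(y)=1/\ln x$. Hence,

$$E(x):=\frac{x\,c'(x)\ln x}{c(x)}=\frac{c(x)\ln x}{x-1}=\frac{c(x)/x}{c(y)/y}.$$

Since $y$ decreases as $x$ increases, (C2) shows that the positive function $E$ is strictly increasing. Also, $E(2)=1$. Differentiation gives

$$\frac{zS'(z)}{S(z)}=1-E(2^{L/z}),\qquad \frac{zT'(z)}{T(z)}=1-E(2^{L/z})+E(P^{-1/z}).\tag{B1}$$

Consequently, $S$ strictly decreases on $(0,L]$, and both $S$ and $T$ strictly increase on $[L,\infty)$.

*Existence and statement 5):* The minimum of $T(k)$ over the positive integers is attained, and only at values $k\le\lceil L\rceil$. By Lemma 1, every pattern costs at least as much as some uniform pattern. Thus an optimal pattern exists, and $T^*=\min_kT(k)$. Lemma 1 also shows that every optimal pattern is uniform.

*Statement 1):* The bound $k^*\le\lceil L\rceil$ was just obtained. For $k<l$,

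$$L\,\frac{\partial}{\partial L}\ln\frac{T(l)}{T(k)}=E(2^{L/l})-E(2^{L/k})<0.$$

So if $l$ stages are optimal for one value of $\eta$, they are strictly cheaper than any smaller number of stages for every smaller $\eta$. This proves the monotonicity of $k^*$.

Next, fix $\eta$ and let $P\to1$. Since $(1-P^{1/k})/(1-P)\to1/k$, we have $c(1/P)\,T(k)\to S(k)$ for each $k$. Each of the finitely many positive integers $k<\lfloor L\rfloor$ satisfies $S(k)>S(\lfloor L\rfloor)$, so none of them is optimal once $P$ is close enough to one. This proves (4).

*Statement 2):* Here $\eta>1/4$, so $k^*\le2$. Put $s=\sqrt\eta$. The hypothesis means $s^2+s\ge1$, so

$$(1-\eta)^2=(1-s)\,[1-s(s^2+s-1)]\le1-s.$$

Taking logarithms gives $S(2)\ge S(1)$, which is the boundary comparison of [2, Appendix A]. Since $c(P^{-1/2})<c(1/P)$, we conclude that $T(2)>T(1)$.

*Statement 3):* Each $T(k)$ strictly increases with $L$. Hence, so do their attained minimum $T^*$ and the ratio $T^*/(T^*+C)$.

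*Statement 4):* For every $k\ge1$,

$$T(k)\ge\frac{S(L)}{c(1/P)}=\frac{L}{\ln2}\,\ln\frac1{1-P},$$

which is (5).

If $\eta=0$, write the hidden *OF* as $\theta+Z$, where $Z$ has measure zero and $\theta$ has a density. Fix the optimizer's random choices, which are independent of $\theta$. Let $\mathbf x_1,\mathbf x_2,\dots$ be the points it samples when every evaluation returns zero. On the actual objective, it follows this sequence until its first hit. A hit therefore requires $\theta\in\bigcup_n(\mathbf x_n-Z)$, an event of probability zero. Averaging over the random choices completes the proof of Theorem 1. ∎

*Remark:* To justify the claim in Section IV, fix $P$ and let $L\to\infty$. Uniformly for $z\in[L-2,L]$, we have $E(2^{L/z})=1+O(1/L)$, whereas $E(P^{-1/z})\sim1/\ln L$. By (B1), $T$ is then strictly increasing on $[L-2,\infty)$ for large $L$. Hence, $T(\lfloor L\rfloor-1)<T(\lfloor L\rfloor)<T(\lfloor L\rfloor+1)$, and (4) fails.
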